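# A Short Proof of the Lower Bound for Piecewise Static Policies in Two-stage Adjustable Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit a theorem of El Housni and Goyal on two-stage robust linear optimization with $m$ uncertain packing constraints. For fixed $0<\epsilon<1$ and $k$, and large $m$, there is an uncertainty set such that every cover by at most $m^k$ compact convex down-monotone subsets has a piece whose measure of non-convexity exceeds $m^{1-\epsilon}$. We prove this from the definitions with one averaging step and one counting inequality. The proof needs no normal form for the pieces, no formula for their non-convexity and no binomial estimates. For covers of the diagonal uncertainty set by $p$ pieces, where $4\le p\le 4^m$, it gives a bound of the optimal order $m/\log p$.

**Keywords** Robust optimization · Finite adaptability · Piecewise static policies

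## 1 Introduction

When the data of an optimization problem are uncertain, it helps to postpone some decisions until the data are known. Adjustable robust optimization models this possibility (see Ben-Tal et al. [3]). We are concerned with the problem

$$
z_{\mathsf{AR}}(\mathcal U)=\max_{\boldsymbol x\ge \boldsymbol 0}\ \min_{\boldsymbol B\in\mathcal U}\ \max_{\boldsymbol y\ge \boldsymbol 0}\ \{\boldsymbol c^T\boldsymbol x+\boldsymbol d^T\boldsymbol y \mid \boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol y\le \boldsymbol h\}, \tag{1.1}
$$

where $\boldsymbol c,\boldsymbol d,\boldsymbol h\ge\boldsymbol 0$. The uncertainty set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is compact, convex and *down-monotone*: if $\boldsymbol B\in\mathcal U$ and $\boldsymbol 0\le\boldsymbol B'\le\boldsymbol B$, then $\boldsymbol B'\in\mathcal U$.

Problem (1.1) is hard to approximate (see Awasthi et al. [2]), so one usually restricts the second stage. A *static* policy uses the same $\boldsymbol y$ in every scenario, and we write $z_{\mathsf{Rob}}(\mathcal U)$ for its best value. Bertsimas, Goyal and Lu [5] bound $z_{\mathsf{AR}}/z_{\mathsf{Rob}}$ by a measure of non-convexity $\rho(\mathcal U)$, which can be as large as $m$.

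A *piecewise static* policy covers $\mathcal U$ by pieces $\mathcal U_1,\dots,\mathcal U_p$ and uses one vector on each. Its best value is

$$
z_{\mathsf{PR}}(\mathcal U_1,\dots,\mathcal U_p)=\max_{\boldsymbol x,\boldsymbol y_1,\dots,\boldsymbol y_p\ge\boldsymbol 0}\Big\{\boldsymbol c^T\boldsymbol x+\min_i\boldsymbol d^T\boldsymbol y_i \;\Big|\; \boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol y_i\le\boldsymbol h\ \ \forall i,\ \forall \boldsymbol B\in\mathcal U_i\Big\}. \tag{1.2}
$$

This is the finite adaptability approach of Bertsimas and Caramanis [4]. Kedad-Sidhoum et al. [8] study its convergence as $p$ grows, and Kurtz [9] bounds the number of policies needed when the recourse is integer.

El Housni and Goyal [7] identify $\max_i\rho(\mathcal U_i)$ as the approximation guarantee of a cover. Their main result, Theorem 2 of [7], says that polynomially many pieces cannot in general bring this guarantee down to $m^{1-\epsilon}$. (Our numbering and comparisons refer to the submitted manuscript of [7].) Theirs is the only earlier proof we know of. It has four parts:

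1. a description of a convex hull, taken from [5] (Lemma 1);
2. a reduction from arbitrary pieces to truncated simplices (Lemma 5);
3. an exact formula for the non-convexity of a truncated simplex (Lemma 6 and the appendix);
4. a contradiction between asymptotic estimates of two binomial coefficients.

### 1.1 Our contributions

We give a short, self-contained proof of the full theorem, on the same uncertainty set. It rests on two observations.

First, it is enough to record the set $S_i$ of coordinates in which the piece $\mathcal U_i$ reaches a single threshold $1/q$. Testing the definition of $\rho$ at one point gives $|S_i|\le q\,\rho(\mathcal U_i)$, whatever the shape of the piece. This makes parts 1–3 unnecessary.

Second, if scenarios are indexed by *sequences* of $q$ coordinates, with repetitions allowed, then the Cartesian powers $S_i^q$ cover $[m]^q$. Part 4 becomes the inequality $m^q\le\sum_i|S_i|^q$.

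The uncertainty set comes from [5]. The idea of counting the sparse scenarios that a piece can contain comes from [7]. Our Lemma 1 is a weak form of what Lemmas 5 and 6 of [7] yield, and we prove it directly. Counting sequences is the familiar union bound for a hitting set sampled with replacement (see [1] for the method). Our contribution is to show that these two steps suffice.

The shorter proof also gives a stronger bound, $m/(2\lceil\log_2p\rceil)$ for $p\ge2$. We add two complements that the main proof does not use. The first shows that this bound is optimal up to a constant factor for $4\le p\le4^m$. The second gives one fixed instance on which $p$ pieces improve the static value by a factor of at most $(2+\ln m)(1+\ln p)$, while full adaptability improves it by a factor of $m$.

**Outline.** Section 2 recalls the definitions. Section 3 treats a single piece. Section 4 proves the main theorem and states the two complements, which are proved in the appendices.

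## 2 Preliminaries: Static Policies

We write $[m]=\{1,\dots,m\}$, $\boldsymbol e_j$ for the $j$-th unit vector and $\boldsymbol e$ for the all-ones vector. The definitions below are those of [5, 7]. We use no result from either paper.

**Definition 1 (Transformation and measure of non-convexity).** For a nonempty compact convex down-monotone set $\mathcal V\subseteq\mathbb R_+^{m\times n}$ and $\boldsymbol h>\boldsymbol 0$, let

$$
T(\mathcal V,\boldsymbol h)=\{\boldsymbol B^T\boldsymbol\mu\mid \boldsymbol B\in\mathcal V,\ \boldsymbol\mu\ge\boldsymbol 0,\ \boldsymbol h^T\boldsymbol\mu=1\}.
$$

Further, let

$$
\kappa(T)=\min\{\alpha\ge0\mid \mathsf{conv}(T)\subseteq\alpha T\},\qquad \rho(\mathcal V)=\max_{\boldsymbol h>\boldsymbol 0}\kappa(T(\mathcal V,\boldsymbol h)).
$$

**Definition 2 (Convex cover).** A convex cover of $\mathcal U$ is a family of nonempty compact convex down-monotone sets $\mathcal U_1,\dots,\mathcal U_p$, called pieces, whose union is $\mathcal U$.

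As in [7], we take $n=m$ and work with the diagonal uncertainty set

$$
\mathcal D_m=\Big\{\mathsf{diag}(\boldsymbol u)\;\Big|\;\boldsymbol u\ge\boldsymbol 0,\ \sum_{j=1}^m u_j\le1\Big\}. \tag{2.1}
$$

## 3 A structural result on piecewise static policies

A piece with small $\rho$ can reach a given threshold in only a few coordinates.

**Lemma 1** *Let $\mathcal V$ be a piece of a convex cover of $\mathcal D_m$, let $q\ge1$, and let $S=\{j\in[m]\mid\mathsf{diag}(\boldsymbol e_j/q)\in\mathcal V\}$. Then $|S|\le q\,\rho(\mathcal V)$.*

*Proof* We may assume that $s=|S|\ge1$. Let $T=T(\mathcal V,\boldsymbol e)$ and $\alpha=\kappa(T)$. For each $j\in S$, the choice $\boldsymbol B=\mathsf{diag}(\boldsymbol e_j/q)$, $\boldsymbol\mu=\boldsymbol e_j$ shows that $\boldsymbol e_j/q\in T$. The average of these $s$ points lies in $\mathsf{conv}(T)\subseteq\alpha T$. Hence there are $\mathsf{diag}(\boldsymbol u)\in\mathcal V$ and a probability vector $\boldsymbol\mu$ with

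$$
\alpha\,u_j\mu_j=\frac1{qs}\qquad\text{for all } j\in S.
$$

Since $\sum_j(u_j+\mu_j)\le2$, some $j\in S$ has $u_j+\mu_j\le2/s$, and so $u_j\mu_j\le1/s^2$. Therefore $s\le q\alpha\le q\,\rho(\mathcal V)$. □

## 4 Lower bound for polynomial pieces

The second assertion below is Theorem 2 of [7], with $\mathcal U=\mathcal D_m$ and $\max(m,n)=m$.

**Theorem 1 (Main result)** *For every convex cover $\mathcal U_1,\dots,\mathcal U_p$ of $\mathcal D_m$ and every integer $q\ge1$,*

$$
\max_i\rho(\mathcal U_i)\ \ge\ \frac{m}{q\,p^{1/q}}. \tag{4.1}
$$

*In particular, given $0<\epsilon<1$ and $k\in\mathbb N$, for all sufficiently large $m$ every convex cover of $\mathcal D_m$ with $p\le m^k$ pieces satisfies $\max_i\rho(\mathcal U_i)>m^{1-\epsilon}$.*

*Proof* Let $S_i=\{j\in[m]\mid\mathsf{diag}(\boldsymbol e_j/q)\in\mathcal U_i\}$. For any sequence $(j_1,\dots,j_q)\in[m]^q$, the matrix

$$
\mathsf{diag}\Big(\frac{\boldsymbol e_{j_1}+\dots+\boldsymbol e_{j_q}}{q}\Big)
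$$

lies in $\mathcal D_m$, and hence in some $\mathcal U_i$. Since $\mathcal U_i$ is down-monotone, $j_1,\dots,j_q\in S_i$. Thus the sets $S_i^q$ cover $[m]^q$, and Lemma 1 gives

$$
m^q\ \le\ \sum_{i=1}^p|S_i|^q\ \le\ p\,\Big(q\max_i\rho(\mathcal U_i)\Big)^q .
$$

This is (4.1). Now fix a positive integer $q\ge2k/\epsilon$. If $p\le m^k$, the right side of (4.1) is at least $m^{1-\epsilon/2}/q$, which exceeds $m^{1-\epsilon}$ whenever $m>q^{2/\epsilon}$. □

### 4.1 Complements

**Full-dimensional instances.** In [7], $\rho$ is defined for full-dimensional sets and then applied to $\mathcal D_m$, which is full-dimensional only among diagonal matrices. To obtain an instance that is full-dimensional in $\mathbb R^{m\times m}$, let the off-diagonal entries in (2.1) range over $[0,m^{-2}]$.

In the proof of Lemma 1, the chosen coordinate of $\boldsymbol B^T\boldsymbol\mu$ is then at most $B_{jj}\mu_j+m^{-2}\le2/s^2$, so $|S|\le2q\,\rho(\mathcal V)$. The count is unchanged. Hence (4.1) holds with an extra factor $1/2$, and the second assertion of Theorem 1 holds for $m>(2q)^{2/\epsilon}$.

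**Optimality of the bound.** For $p\ge2$, taking $q=\lceil\log_2p\rceil$ in (4.1) gives

$$
\max_i\rho(\mathcal U_i)\ \ge\ \frac{m}{2\lceil\log_2p\rceil}. \tag{4.2}
$$

A guarantee of $m^{1-\epsilon}$ on $\mathcal D_m$ therefore requires $2^{\Omega(m^\epsilon)}$ pieces. The next proposition, with $b=\lfloor\log_4p\rfloor$, shows that (4.2) has the right order for $4\le p\le4^m$.

**Proposition 1** *For every integer $1\le b\le m$, there is a convex cover of $\mathcal D_m$ by at most $4^b$ pieces, each with $\rho\le2\lceil m/b\rceil$.*

**A fixed objective.** Theorem 1 concerns the approximation guarantee of a cover. Giving unequal weights to the positions of a sequence, we can also bound the value $z_{\mathsf{PR}}$ itself, on an instance that does not depend on the cover.

**Proposition 2** *Let $\mathcal U=\mathcal D_m$, $\boldsymbol A=\boldsymbol 0$, $\boldsymbol c=\boldsymbol 0$ and $\boldsymbol d=\boldsymbol h=\boldsymbol e$. Then $z_{\mathsf{Rob}}=m$ and $z_{\mathsf{AR}}=m^2$, and every convex cover with $p$ pieces satisfies*

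$$
z_{\mathsf{PR}}(\mathcal U_1,\dots,\mathcal U_p)\le m\,(2+\ln m)(1+\ln p).
$$

## 5 Conclusions

The lower bound of El Housni and Goyal follows from two facts. A piece with small non-convexity reaches the threshold $1/q$ in few coordinates, and a few small Cartesian powers cannot cover $[m]^q$. On the diagonal set, for $4\le p\le4^m$, this argument loses only a constant factor. It would be interesting to know for which other uncertainty sets a similar count determines the best guarantee with $p$ pieces.

## References

1. N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.
2. P. Awasthi, V. Goyal, and B. Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173:313–352, 2019.
3. A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.
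4. D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.
5. D. Bertsimas, V. Goyal, and B. Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150:281–319, 2015.
6. S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
7. O. El Housni and V. Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming*, 169:649–665, 2018.
8. S. Kedad-Sidhoum, A. Medvedev, and F. Meunier. Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399, 2023.
9. J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630, 2024.

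## A Proof of Proposition 1

We apply the standard rounding of a simplex to a grid, after grouping the coordinates into blocks. Coordinatewise covers of general convex sets are studied by Compton et al. [6].

Split $[m]$ into blocks $I_1,\dots,I_b$ of size at most $\lceil m/b\rceil$. For each $\boldsymbol a\in\mathbb Z_+^b$ with $\sum_t a_t\le b$, put $\tau_j=(a_t+1)/b$ for $j\in I_t$, and let

$$
\mathcal Q_{\boldsymbol a}=\{\mathsf{diag}(\boldsymbol u)\mid\boldsymbol 0\le\boldsymbol u\le\boldsymbol\tau\},\qquad \mathcal V_{\boldsymbol a}=\mathcal Q_{\boldsymbol a}\cap\mathcal D_m .
$$

There are $\binom{2b}{b}\le4^b$ choices of $\boldsymbol a$. The sets $\mathcal V_{\boldsymbol a}$ form a convex cover, because $\mathsf{diag}(\boldsymbol u)\in\mathcal D_m$ lies in the one with $a_t=\lfloor b\sum_{j\in I_t}u_j\rfloor$.

Fix $\boldsymbol a$ and let $\sigma=\sum_j\tau_j$, so that $1\le\sigma\le2\lceil m/b\rceil$. It remains to show that $\rho(\mathcal V_{\boldsymbol a})\le\sigma$. This is one half of Lemma 6 of [7], and we include a proof. For $\boldsymbol h>\boldsymbol 0$, the set

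$$
T(\mathcal Q_{\boldsymbol a},\boldsymbol h)=\bigcup_{\boldsymbol\mu\ge\boldsymbol 0,\ \boldsymbol h^T\boldsymbol\mu=1}\{\boldsymbol v\mid 0\le v_j\le\tau_j\mu_j\ \ \forall j\}=\Big\{\boldsymbol v\ge\boldsymbol 0\;\Big|\;\sum_j\frac{h_jv_j}{\tau_j}\le1\Big\}
$$

is convex. Since $\mathcal V_{\boldsymbol a}\subseteq\mathcal Q_{\boldsymbol a}\subseteq\sigma\mathcal V_{\boldsymbol a}$, we get

$$
\mathsf{conv}(T(\mathcal V_{\boldsymbol a},\boldsymbol h))\subseteq T(\mathcal Q_{\boldsymbol a},\boldsymbol h)\subseteq\sigma\,T(\mathcal V_{\boldsymbol a},\boldsymbol h).\qquad\square
$$

## B Proof of Proposition 2

A static vector $\boldsymbol y\ge\boldsymbol 0$ is feasible exactly when $\boldsymbol y\le\boldsymbol e$, so $z_{\mathsf{Rob}}=m$. In the scenario $\mathsf{diag}(\boldsymbol u)$, the best recourse has value $\sum_j1/u_j$, where $1/0=\infty$. By the Cauchy–Schwarz inequality this is at least $m^2$, with equality at $\boldsymbol u=\boldsymbol e/m$. Hence $z_{\mathsf{AR}}=m^2$.

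To bound $z_{\mathsf{PR}}$ we use harmonic weights, which Example 2 of [7] uses to construct a cover. Let $L=1+\sum_{t=1}^m1/t\le2+\ln m$. To each sequence $(j_1,\dots,j_m)\in[m]^m$, assign the scenario

$$
\frac1L\,\mathsf{diag}\Big(\frac{\boldsymbol e}{m}+\sum_{t=1}^m\frac{\boldsymbol e_{j_t}}{t}\Big)\in\mathcal D_m .
$$

Some piece contains the scenarios of at least $m^m/p$ sequences. Let $\boldsymbol y$ be the vector used on that piece in a feasible solution of (1.2). Then $y_j\le mL$ for all $j$, and each of these sequences satisfies $y_{j_t}\le tL$ for all $t$. With $n_t=|\{j\mid y_j>tL\}|$, it follows that

$$
\frac{m^m}{p}\ \le\ \prod_{t=1}^m(m-n_t)\ \le\ m^m\exp\Big(-\frac1m\sum_{t=1}^m n_t\Big).
$$

Thus $\sum_t n_t\le m\ln p$. Since $y_j\le mL$, we have $y_j\le L\,(1+|\{t\in[m]\mid y_j>tL\}|)$. Summing over $j$ gives

$$
\boldsymbol e^T\boldsymbol y\ \le\ L\Big(m+\sum_{t=1}^m n_t\Big)\ \le\ m\,(2+\ln m)(1+\ln p).
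$$

The objective value of the solution is at most $\boldsymbol e^T\boldsymbol y$, which proves the bound. □
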